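# The Price of Heterogeneity in Federated Stochastic Approximation under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ agents that seek the root of the average of their nonlinear local operators, each observing its own Markov chain. Zhu, Heath and Mitra proved a linear speedup for this problem, with no penalty for heterogeneity, after a burn-in period that does not shrink with $M$. We determine how far the burn-in can be reduced. Let $\kappa$ be the condition number and $\tau$ the mixing time, and suppose $M\ll\kappa^3$. Every algorithm that makes polynomially many operator evaluations on the current samples needs $\tilde\Omega(\tau\kappa M^{-1/3}\log(1/\epsilon))$ time-steps to reach relative error $\epsilon$, even with unlimited communication. If each agent can hold $b$ samples, the exponent $1/3$ becomes $(2^b-1)/(2^{b+1}-1)$. We give an algorithm that attains each of these exponents. The obstruction disappears when the agents share one mean operator, so heterogeneity has a polynomial price that no drift correction can remove. We also show that, with $b$ independent samples per agent and polynomially many evaluations, $\tilde\Theta(\kappa^{2+1/(2^b-1)})$ agents are necessary and sufficient for constant accuracy.

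## 1 Introduction

Stochastic approximation (SA) locates the root of an operator that can be evaluated only through random samples. In reinforcement learning and other streaming applications, these samples form a Markov chain. A single learner then receives an essentially independent sample only once per mixing time.

Federation appears to remove this delay. Among $M$ independent chains, some agent should always have a sample that has not yet influenced the iterate. We show that this intuition is correct for agents with identical mean operators and fails by a polynomial factor for heterogeneous ones.

**The Federated SA Setup.** We use the formulation of Zhu, Heath and Mitra [1]. Agent $i\in[M]$ observes a Markov chain $\{o_{i,t}\}$ with stationary law $\pi_i$. It can evaluate a noisy operator $G_i(\cdot,o)$ on $\mathbb R^d$, whose mean is $\bar G_i=\mathbb E_{o\sim\pi_i}G_i(\cdot,o)$. The task is

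$$\boxed{\text{solve }\ \bar G(\theta^\star)=0,\qquad \bar G:=\frac1M\sum_{i=1}^M\bar G_i.}\tag{1}$$

The cost is the number $N$ of time-steps, which equals the number of samples per agent.

### 1.1 Motivation and Related Work

1. **Motivation 1: Burn-in in Federated SA.** Linear speedups under Markovian data are known for identical environments [2], linear operators [3], and smooth nonconvex objectives [4]. For problem (1), the `FedHSA` algorithm of [1] has error $\tilde O(1/(MN))$ with no heterogeneity bias. That guarantee begins only after order $\tau\kappa^2$ communication rounds, however large $M$ is.

   *Research Gap:* These results do not say whether a better algorithm could also shorten the burn-in by a factor of $M$.

2. **Motivation 2: Limits of Collaboration.** For a single chain, the transient term must contain the mixing time [5, 6], and batched extragradient has transient $\tilde O(\tau\kappa)$ under bounded noise [6]. Nearly optimal rates for federated variational inequalities are known when all workers draw independent samples from one distribution [7].

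   *Research Gap:* These lower bounds do not capture an interaction between heterogeneity and temporal correlation.

3. **Motivation 3: Sample Reuse and Replay.** Replay buffers reduce Markovian bias [5, 8]. Reusing samples can also cause overfitting, as shown for full-batch methods [9] and multi-pass stochastic gradient descent [10].

   *Research Gap:* Those overfitting results concern restricted algorithms. They do not determine how many samples an arbitrary federated algorithm must store.

**Table 1.** Transient cost of reducing the error by a constant factor. The last two rows refer to the regime of Corollary 1.

| Work | Setting | Transient cost |
|---|---|---|
| [1] | heterogeneous | $O(\tau\kappa^2)$ rounds |
| [6] | single chain | $\tilde O(\tau\kappa)$ |
| Proposition 1 | identical mean operators | $O(\kappa+\tau)$ |
| This work | heterogeneous, no replay | $\tilde\Theta(\tau\kappa/M^{1/3})$ |
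| This work | heterogeneous, $b$ samples held | $\tilde\Theta(\tau\kappa/M^{(2^b-1)/(2^{b+1}-1)})$ |

**Key Questions.** *Can heterogeneous agents converge as fast as identical ones? If not, what is the best speedup, and how much replay restores it?*

**Contributions.**

- **A Lower Bound for Arbitrary Algorithms.** Theorem 2 limits the speedup of the transient term. It allows randomization, unlimited communication, and repeated evaluation of each sample. It makes no linear-span assumption.
- **A Matching Algorithm.** `TierSA` attains the exponent of the lower bound for every buffer size (Theorem 3).
- **Few Samples per Agent.** Theorem 1 gives the number of agents needed within $b$ mixing times when storage is unrestricted. It applies even to samples that are independent over time.

**More Related Work.** Two ideas in our hard instance come from stochastic convex optimization. Amir et al. [9] make the useful direction inseparable from sampling artifacts. Koren et al. [11] record previously used samples in the iterate, and contrast sampling with and without replacement. We also use gated chains and random embeddings, following [12, 13].

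Our algorithm combines extragradient [14], control variates [15], and the inner–outer scheme of Carmon et al. [16]. Its doubly exponential schedule resembles those of batched bandits [17].

## 2 Setting and Motivation

### 2.1 Setting

Throughout, $\kappa=L/\mu$, and $c,C$ denote positive universal constants.

**Working Assumptions.** We use the assumptions of [1], with independence understood as mutual independence.

**Assumption 1 (Lipschitzness).** Every $G_i(\cdot,o)$ is $L$-Lipschitz, and $\|G_i(\theta,o)\|\le L(\|\theta\|+\sigma)$.

**Assumption 2 (1-point strong monotonicity).** We have $\|\theta^\star\|\le\sigma$ and $\langle\bar G(\theta),\theta-\theta^\star\rangle\le-\mu\|\theta-\theta^\star\|^2$ for all $\theta$.

**Assumption 3 (Mixing).** Each chain is finite, irreducible and aperiodic. From any state, its law after $\tau$ steps is within total variation distance $\delta$ of $\pi_i$.

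**Assumption 4 (Independence).** The $M$ chains are mutually independent.

Our lower bounds hold in the most favorable case, where $\delta=0$ and the chains start in stationarity.

**Definition 1.** In a *$(b,Q)$-algorithm*, agent $i$ at time $t$ holds $o_{i,t}$ and at most $b-1$ earlier observations of its choice. A discarded observation cannot be used in later evaluations. In each time-step, the agent may make $Q$ adaptive evaluations $G_i(\theta,o)$, with $\theta$ arbitrary and $o$ among the held observations. This is the only access to the operators. Communication, measurable computation, randomness, and memory for vectors are unrestricted.

Algorithms know the parameters and must work in every dimension, as in [1]. We write $\theta_{\rm out}$ for the output. `FedHSA` has $b=1$.

### 2.2 Motivation for a Lower Bound

The following benchmark is available without heterogeneity.

**Proposition 1.** *Suppose Assumptions 1–4 hold and all $\bar G_i$ are equal. For $\epsilon\le1/2$, a $(1,2)$-algorithm achieves $\mathbb E\|\theta_{\rm out}-\theta^\star\|^2\le(\epsilon+4MN\delta)\sigma^2$ with*

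$$N\le C\left[\frac{\tau\kappa^2}{M\epsilon}+(\kappa+\tau)\log\frac1\epsilon\right].\tag{2}$$

The server obtains (2) by giving successive updates to disjoint groups of agents.

With heterogeneous agents, it faces a dilemma. If it omits the agents already used, it changes the average operator. If it uses them again, their samples are correlated with the iterate. Our lower bound turns this dilemma into a limitation on every algorithm.

## 3 Proposed Algorithm: `TierSA`

Define

$$\alpha_b:=\frac{2^b-1}{2^{b+1}-1},\qquad\text{so that }\ \alpha_1=\tfrac13,\quad\alpha_2=\tfrac37,\quad\alpha_3=\tfrac7{15}.$$

**The Core Idea.** Suppose each agent has $b$ independent samples, and we need $2K$ successive estimates. An agent is in *tier* $\ell$ if it has spent $\ell$ samples. A tier containing a fraction $p$ of the agents enters the variance with weight $p^2$. Small tiers can therefore be sampled sparingly, which makes the next tier much smaller. Set

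$$u=4K^2/M,\qquad \phi_\ell=2^{-\ell}u^{2^\ell-1},\qquad B_\ell=\lceil2^\ell K\phi_\ell^2\rceil .$$

Suppose the server wants to estimate $M^{-1}\sum_i\mathbb E_{\pi_i}D_i(o)$ for given functions $D_i$. From each nonempty tier $\ell<b$, of size $n_\ell$, it draws a uniformly random set $I_\ell$ of $\min\{B_\ell,n_\ell\}$ agents. Each selected agent spends its next sample $o_i$, and the estimate is

$$\boxed{\mathrm{Tier}(D)=\sum_{\ell<b}\frac{n_\ell}{M|I_\ell|}\sum_{i\in I_\ell}D_i(o_i).}\tag{3}$$

Call an observation *spaced* if it is taken $\tau$ steps after the last one used, or after the start.

**Algorithm 1: one epoch of `TierSA`, from $\theta$ with step-size $\eta$.**

1. **Anchor.** Each agent evaluates $G_i(\theta,\cdot)$ on $b$ spaced observations. Let $g_0$ be the average of the $Mb$ values.
2. **Fill.** Each agent stores $b-1$ spaced observations, waits $\tau$ steps, and enters tier $0$. Its $b$-th sample will be its current observation at the moment it is needed.
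3. **Explore.** Let $g(w)=g_0+\mathrm{Tier}(D)$, where $D_i(o)=G_i(\theta+w,o)-G_i(\theta,o)$. Make one call to $g$ per time-step. Starting from $x_0=0$, compute for $0\le j<K$
$$y_j=x_j+\eta g(x_j)-x_j/K,\qquad x_{j+1}=x_j+\eta g(y_j)-y_j/K.$$
4. **Commit.** Each agent evaluates $G_i(\theta+y_j,\cdot)$ on $b$ spaced observations, with an independent uniform $j$ each time. Let $g_1$ be the average. Return the projection $\theta^+$ of $\theta+\eta Kg_1/2$ onto the ball of radius $\sigma$.

We take $K=\max\{4,\min\{\tau,\lfloor(M/4)^{\alpha_b}\rfloor\}\}$. If $K=4$, we simply use $g\equiv g_0$.

The algorithm starts at $0$. In stage $s=1,\dots,\lceil\log_2(1/\epsilon)\rceil$, it runs $\lceil3/(\eta K\mu)\rceil$ epochs, with $\eta$ given by

$$\eta K\mu=c\min\{1,\ K/\kappa,\ 2^{-s}Mb/\kappa^2\}.\tag{4}$$

## 4 Main Results and Discussion

Let $\Lambda=b\log(MQ\tau)$. The lower bounds assume

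$$M\ge200^{2^{b+1}},\qquad \kappa\ge C\Lambda M^{\alpha_b}.\tag{5}$$

We begin with a horizon of $b$ mixing times. For $\tau=1$, this means that each agent has $b$ independent samples.

**Theorem 1.** *Let $N=b\tau$. Consider instances satisfying Assumptions 1–4 with $\delta=0$ and stationary chains.*

*(i) Under (5), every $(\infty,Q)$-algorithm has $\mathbb E\|\theta_{\rm out}-\theta^\star\|^2\ge\sigma^2/8$ on some instance.*

*(ii) A $(b,b)$-algorithm has $\mathbb E\|\theta_{\rm out}-\theta^\star\|^2\le C\sigma^2\kappa/M^{\alpha_b}$ on every instance.*

The threshold number of agents is thus $\kappa^3,\kappa^{7/3},\kappa^{15/7},\dots$, up to logarithms. Our main theorem treats every horizon.

**Theorem 2 (Main Result).** *Assume (5). For every $N$ and every $(b,Q)$-algorithm, there is an instance satisfying Assumptions 1–4, with $\delta=0$ and stationary chains, on which*

$$\mathbb E\|\theta_{\rm out}-\theta^\star\|^2\ge\frac{\sigma^2}{8}\exp\left(-C\,\frac{\Lambda M^{\alpha_b}}{\kappa}\cdot\frac N\tau\right).\tag{6}$$

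**Theorem 3.** *Under Assumptions 1–4, for $\epsilon\le1/2$, `TierSA` is a $(b,2)$-algorithm that achieves $\mathbb E\|\theta_{\rm out}-\theta^\star\|^2\le(\epsilon+4MN\delta)\sigma^2$ with*

$$N\le C\left[\frac{\tau\kappa^2}{M\epsilon}+b\left(\kappa+\tau+\frac{\tau\kappa}{M^{\alpha_b}}\right)\log\frac1\epsilon\right].\tag{7}$$

Comparing (6) with (7) gives the following.

**Corollary 1 (Optimal Speedup).** *Assume (5), $\delta=0$, $Q\ge2$, $\tau\ge M^{\alpha_b}$, and $\kappa/M^{1-\alpha_b}\le\epsilon\le1/16$. The least horizon $N^\star$ at which a $(b,Q)$-algorithm can guarantee mean-square error $\epsilon\sigma^2$ satisfies*

$$\frac c\Lambda\cdot\frac{\tau\kappa}{M^{\alpha_b}}\log\frac1\epsilon\ \le\ N^\star\ \le\ Cb\cdot\frac{\tau\kappa}{M^{\alpha_b}}\log\frac1\epsilon .$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Discussion.** In these remarks, $Q$ and $\tau$ are polynomial in $M$.

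- *The Price of Heterogeneity.* Take $M=\kappa^2$, $\tau\ge\kappa$ and $\epsilon=1/16$. Identical agents need $O(\tau)$ steps. Heterogeneous agents need $\tilde\Theta(\tau\kappa^{1/3})$ steps without replay, and $\tilde\Theta(\tau\kappa^{1/7})$ with one stored sample each.

- *How Far [1] Can Be Improved.* Without replay, and in the regime of Corollary 1, the transient $\tau\kappa^2$ can be reduced to $\tau\kappa/M^{1/3}$ and no further, up to a logarithm. This term overtakes the linear-speedup term at $M\approx(\kappa/\epsilon)^{3/2}$. For fixed $M$ and $\epsilon\to0$, the speedup is still linear, in agreement with [1].

- *The Required Buffer.* If $b=\lceil\log_2\log_2M\rceil$, then $M^{\alpha_b}\ge\sqrt M/2$, and (7) is within a factor $O(b)$ of (2). If $b\le(1-\beta)\log_2\log_2M$ for a fixed $\beta>0$, the loss at $M=\kappa^2$ exceeds every power of $\log M$.

- *Slow Agents.* The authors of [1] ask whether the largest mixing time can be replaced by a finer quantity. Apply Theorem 2 to $m$ agents with condition number $\kappa m/M$, assuming (5) for these values. Give the other agents zero operators and independent samples. For $b=1$, the cost is $\tilde\Omega(\tau\kappa m^{2/3}/M)$. For large $\tau$, substituting the average mixing time into the last term of (7) would underestimate this by a factor $(M/m)^{1/3}$.

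- *Scope.* The hard operators are nonlinear, and their dimension is finite but enormous. The lower bounds therefore concern dimension-free guarantees, such as that of [1]. `TierSA` uses a projection, and we do not optimize its communication.

## 5 Challenges and Proof Sketch

The lower bound must deal with three abilities of the algorithm.

- It can use only a few agents and keep the others fresh.
- It can repeat a computation with many subsets of agents and average away their artifacts.
- It can query outside the span of earlier answers.

**Proof Sketch.** Take $b=1$, and allow a Lipschitz constant of order $K=M^{1/3}$. A useful signal travels along a short chain of blocks. It is accompanied by a nuisance component that doubles at every block.

The agents can cancel the nuisance, but each cancellation adds noise of size $K$. The algorithm must therefore combine about $K^2$ agents. When it does, the next block records those agents and their samples in a new, tiny nuisance coordinate.

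Only the recorded agents can cancel this new coordinate, and only with fresh samples. They form a fraction $K^2/M=1/K$ of the population, so responses of size $K$ cancel it in expectation. The mean operator is therefore stable. For one mixing time, however, every available sample doubles the new coordinate. After logarithmically many blocks, no polynomial amount of averaging can suppress it. With $b$ samples, the same process passes through $b$ nested groups of agents.

This module has condition number $O(K\Lambda)$ and costs $\tau$ steps. Chaining modules gives (6). A random embedding, preceded by a map that snaps queries onto subspaces, removes any benefit from leaving the span.

## 6 Conclusion

Under Markovian sampling, heterogeneity limits the speedup of the transient term to $M^{\alpha_b}$, and this limit is attained up to logarithms. Three questions remain open.

1. Does the lower bound hold in dimension polynomial in $M$?
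2. What are the exponents for gradient fields and for temporal-difference operators?
3. Can the factor $\Lambda$ between the bounds be removed?

## References

[1] F. Zhu, R. W. Heath Jr., A. Mitra. Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling. arXiv:2504.11645, 2025.

[2] S. Khodadadian, P. Sharma, G. Joshi, S. T. Maguluri. Federated reinforcement learning: Linear speedup under Markovian sampling. ICML, 2022.

[3] P. Mangold et al. SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. NeurIPS, 2024.

[4] T.-K. Huynh, M. Egan, G. Neglia, J.-M. Gorce. Streaming federated learning with Markovian data. NeurIPS, 2025.

[5] D. Nagaraj, X. Wu, G. Bresler, P. Jain, P. Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. NeurIPS, 2020.

[6] A. Beznosikov et al. First order methods with Markovian noise: From acceleration to variational inequalities. NeurIPS, 2023.

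[7] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.

[8] M. Nakul, T. Li, A. Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.

[9] I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021.

[10] S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

[11] T. Koren, R. Livni, Y. Mansour, U. Sherman. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.

[12] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

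[14] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization, 2004.

[15] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[16] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.

[17] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.

[18] E. J. McShane. Extension of range of functions. Bulletin of the AMS, 1934.

## Appendix A: Basic Results

We write $P_X$ for the projection onto a closed convex set $X$, and use two standard facts.

- A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space [18].
- If $\theta,z\in X$, $y=P_X(\theta+h)$ and $\theta^+=P_X(\theta+h')$, then [14]
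$$\|\theta^+-z\|^2\le\|\theta-z\|^2+2\langle h',y-z\rangle-\|y-\theta\|^2+\|h'-h\|^2.\tag{8}$$

**Lemma 1 (Tiered sampling).** *Let $1\le K\le(M/4)^{\alpha_b}$, and suppose all $Mb$ samples are independent and stationary. Consider $2K$ adaptive calls to (3). If $\|D_i\|\le D$ for all $i$ at a given call, then, conditionally on the past, that estimate has bias at most $2D/K$ and mean-square error at most $14D^2/K$.*

*Proof.* The condition on $K$ gives $u\le1$ and $u^{2^b-1}\le1/K$. Put $p_\ell=n_\ell/M$. We have $p_0\le\phi_0$ and

$$p_{\ell+1}\le2KB_\ell/M\le\phi_{\ell+1}+1/(2K).$$

The selections do not depend on the data, so the unspent samples remain independent and stationary given the past. Only tier $b$ is omitted, and the bias is at most $p_bD\le2D/K$.

Condition first on the next sample of every agent. The selection in tier $\ell$ contributes variance at most $p_\ell^2D^2/B_\ell$. If $p_\ell\le2\phi_\ell$, this is at most $4\cdot2^{-\ell}D^2/K$. Otherwise $p_\ell\le1/K$, and it is at most $p_\ell D^2/K$. The sum is at most $9D^2/K$.

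The samples contribute a further variance of at most $D^2/M$. Adding the squared bias proves the claim. ∎

**Lemma 2 (Snapping).** *Let $\mathcal V$ be a finite family of subspaces of $\mathbb R^p$, and let $\nu>0$. There are $\nu_0\in(0,\nu)$ and a $(1+\nu)$-Lipschitz map $\Pi$ such that:*

*(a) $\Pi(0)=0$, and $\|\Pi(x)-x\|\le\nu$ for all $x$;*

*(b) $\Pi(x)=x$ if $x$ is farther than $\nu$ from every member of $\mathcal V$;*

*(c) $\Pi(x)\in V$ whenever $V\in\mathcal V$ and $\mathrm{dist}(x,V)\le\nu_0$.*

*Proof.* Let $V_r(x)$ be the intersection of the members within distance $r$ of $x$. The empty intersection is $\mathbb R^p$.

For each nonempty subfamily, the distance to its intersection and the largest distance to a member are norms on the same finite-dimensional quotient. Hence $\mathrm{dist}(x,V_r(x))\le C_{\mathcal V}r$ for some $C_{\mathcal V}\ge1$. Put $r_1=\nu/C_{\mathcal V}$, and for $\nu_0<r_1$ define

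$$\Pi(x)=\frac1{\log(r_1/\nu_0)}\int_{\nu_0}^{r_1}P_{V_r(x)}x\,\frac{dr}r.$$

Properties (a)–(c) hold for each projection in this average, and so they hold for $\Pi$.

The spaces $V_r(x)$ and $V_r(x')$ differ for a set of $r$ of measure at most $|\mathcal V|\,\|x-x'\|$. On that set, the projected points differ by at most $\|x-x'\|+2C_{\mathcal V}r$. Elsewhere they differ by at most $\|x-x'\|$. The Lipschitz constant is thus at most $1+2C_{\mathcal V}|\mathcal V|/\log(r_1/\nu_0)$. Take $\nu_0$ small. ∎

## Appendix B: Analysis of `TierSA`

Every spaced observation, and every exploration phase, follows a gap of $\tau$ steps. By successive maximal couplings, these pieces can be replaced by independent stationary pieces, except with probability $MN\delta$. The output lies in the ball of radius $\sigma$, so the replacement changes the mean-square error by at most $4\sigma^2MN\delta$. We work with independent pieces from now on.

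**Lemma 3.** *Let $\Gamma=\eta K$ and $\|\theta\|\le\sigma$. If $\eta L\le c$ and $\Gamma\mu\le c$, one epoch satisfies*

$$\mathbb E\|\theta^+-\theta^\star\|^2\le\left(1-\frac{\Gamma\mu}2\right)\|\theta-\theta^\star\|^2+\frac{C\Gamma^2L^2\sigma^2}{Mb}.$$

*Proof.* Let $\zeta=g_0-\bar G(\theta)$, so that $\mathbb E\|\zeta\|^2\le4L^2\sigma^2/(Mb)$. Write

$$g(x_j)=\bar G(\theta+x_j)+\zeta+\xi_j,\qquad g(y_j)=\bar G(\theta+y_j)+\zeta+\xi_j'.$$

By Lemma 1, the error $\xi$ of a call at $w$ satisfies

$$\|\mathbb E[\xi\mid\text{past}]\|\le4L\|w\|/K,\qquad \mathbb E[\|\xi\|^2\mid\text{past}]\le14L^2\|w\|^2/K.\tag{9}$$

For $K=4$, these bounds follow instead from $\|\xi\|\le L\|w\|$.

Put $h_j=y_j-x_j$ and $h_j'=x_{j+1}-x_j$, and define

$$\bar y=\tfrac1K\sum_j y_j,\qquad Y=\tfrac1K\sum_j\|y_j\|^2,\qquad S=\sum_j\|h_j\|^2,$$

$$v=\eta\sum_j\bar G(\theta+y_j),\qquad Z=\Gamma\zeta+\eta\sum_j\xi_j'.$$

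Then $x_K=v+Z-\bar y$, which gives

$$\tfrac14\|v\|^2\le\tfrac12\|x_K\|^2+\tfrac34Y+\tfrac32\|Z\|^2.\tag{10}$$

Since $\eta L+1/K\le1/2$, we have $\|h_j'-h_j\|^2\le\frac12\|h_j\|^2+2\eta^2\|\xi_j'-\xi_j\|^2$. Sum the identity

$$\|x_{j+1}\|^2=\|x_j\|^2+2\langle h_j',y_j\rangle-\|h_j\|^2+\|h_j'-h_j\|^2$$

over $j$, and substitute into (10). This yields

$$\tfrac14\|v\|^2-\eta\sum_j\langle\bar G(\theta+y_j),y_j\rangle\le-\tfrac14(Y+S)+\mathcal E,\tag{11}$$

where

$$\mathcal E=\Gamma\langle\zeta,\bar y\rangle+\eta\sum_j\langle\xi_j',y_j\rangle+\eta^2\sum_j\|\xi_j'-\xi_j\|^2+\tfrac32\|Z\|^2.$$

Let $W=\mathbb E[Y+S]$. Then $\sum_j\mathbb E(\|x_j\|^2+\|y_j\|^2)\le3KW$. By (9), the second and third terms of $\mathcal E$ have expectation at most $C\eta LW$. Splitting each $\xi_j'$ into its conditional mean and a martingale difference gives $\mathbb E\|\eta\sum_j\xi_j'\|^2\le C\eta^2L^2W$. Also, $\Gamma\langle\zeta,\bar y\rangle\le Y/16+4\Gamma^2\|\zeta\|^2$. Therefore

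$$\mathbb E\mathcal E\le(1/16+C\eta L)W+C\Gamma^2L^2\sigma^2/(Mb).$$

With $e=\theta-\theta^\star$, Assumption 2 gives

$$\eta\sum_j\langle\bar G(\theta+y_j),e+y_j\rangle\le-\tfrac12\Gamma\mu\|e\|^2+\Gamma\mu Y.$$

Adding (11), we obtain

$$\|e+v/2\|^2\le(1-\Gamma\mu/2)\|e\|^2+\Gamma\mu Y-\tfrac14(Y+S)+\mathcal E.$$

Given the exploration phase, $\Gamma g_1$ has mean $v$ and variance at most $\Gamma^2L^2(2Y+8\sigma^2)/(Mb)$. Since $K^2\le16M$, the total coefficient of $W$ is at most $\Gamma\mu-3/16+C\eta L\le0$. The final projection cannot increase the error. ∎

**Proof of Theorem 3.** Suppose stage $s$ starts with mean-square error at most $2^{1-s}\sigma^2$. By Lemma 3, its epochs multiply this initial error by at most $e^{-3/2}<1/4$. By (4), the accumulated noise is at most $2^{-s-1}\sigma^2$ when $c$ is small. The stage thus ends with error at most $2^{-s}\sigma^2$.

The total number of epochs is

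$$O\left((1+\kappa/K)\log(1/\epsilon)+\kappa^2/(Mb\epsilon)\right).$$

Each lasts $O(b\tau)$ steps, and $\tau/K\le C(1+\tau/M^{\alpha_b})$. This gives (7). ∎

**Proof of Proposition 1.** Take $b=1$ and $K=\max\{4,\min\{\tau,\lfloor\sqrt{M/2}\rfloor\}\}$. If $K>4$, replace (3) by the average over a new group of $K$ agents at each call. Since the mean operators agree, (9) holds with zero bias.

The preceding proof then gives (7) with $\sqrt M$ in place of $M^{\alpha_b}$. The last term is absorbed because $\frac{\kappa}{\sqrt M}\log\frac1\epsilon\le\frac{\kappa^2}{M\epsilon}+\epsilon\log^2\frac1\epsilon$. ∎

**Proof of Theorem 1(ii).** If $M<4$, output $0$. Otherwise, keep the observations at times $0,\tau,\dots,(b-1)\tau$, which are independent, and let $K=\lfloor(M/4)^{\alpha_b}\rfloor$.

Starting from $0$, run $K$ steps of the scheme in (8) on the ball of radius $\sigma$, with $h=g(\theta)/(3L)$ and $h'=g(y)/(3L)$. Here $g(\theta)$ is (3) with $D_i=G_i(\theta,\cdot)$, so Lemma 1 applies with $D=2L\sigma$.

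Let $\xi,\xi'$ be the errors of the two calls in a step. Then

$$\|h'-h\|^2\le\tfrac13\|y-\theta\|^2+\frac{\|\xi\|^2+\|\xi'\|^2}{3L^2},$$

$$\frac2{3L}\langle\bar G(y),y-\theta^\star\rangle\le-\frac{\|\theta-\theta^\star\|^2}{3\kappa}+\tfrac23\|y-\theta\|^2.$$

By (8) and Lemma 1,

$$\mathbb E\|\theta^+-\theta^\star\|^2\le\left(1-\frac1{3\kappa}\right)\mathbb E\|\theta-\theta^\star\|^2+\frac{C\sigma^2}K.$$

The final error is at most $\sigma^2e^{-K/(3\kappa)}+C\sigma^2\kappa/K=O(\sigma^2\kappa/K)$. ∎

## Appendix C: Analysis of the Hard Instance

In this appendix, set

$$K=M^{\alpha_b},\qquad u=M^{-1/(2^{b+1}-1)},\qquad s_\ell=\lceil Mu^{2^\ell-1}\rceil\quad(0\le\ell\le b+1).$$

Then $s_0=M$, $s_{b+1}=1$, $Mu=K^2$ and $u\le1/200$. It follows that

$$s_{\ell+1}\le s_\ell/100,\qquad (M/s_\ell)\sqrt{s_{\ell+1}}\le\sqrt2K\qquad(0\le\ell\le b).\tag{12}$$

### C.1 Chains and Labels

Let $\Sigma$ be an alphabet of size $4b\tau$, and put $n=M|\Sigma|^2$. A state is a word in $\Sigma^\tau$. A transition deletes the first letter and appends a uniform one. This chain satisfies Assumption 3 with $\delta=0$. The agents run independent stationary copies.

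The *tag* of a state is the pair formed by its first and last letters. A set of states is a *clique* if each member contains a letter of every member's tag. A single state is a clique. So are any $\tau$ consecutive states of a trajectory.

*Labels* are the nodes of the following rooted tree of depth $b$. A label $a$ of depth $|a|=\ell$ has a set $S_a$ of $s_\ell$ agents, and the root has all $M$ agents. If $\ell<b$, then $a$ has one child for each set of $s_{\ell+1}$ pairs $(i,\beta)\in S_a\times\Sigma^2$ with distinct agents. These agents form the child's set.

Along the path to $a$, each $i\in S_a$ has been assigned $|a|$ tags. A state is *fresh* for $(a,i)$ if it contains no letter of these tags. A stationary state is fresh with probability at least $1-2b\tau/|\Sigma|=1/2$.

Let $\chi_{a,i}(o)$ be the indicator of freshness divided by its probability. Thus $0\le\chi_{a,i}\le2$ and $\mathbb E\chi_{a,i}=1$. For $i\notin S_a$, put $\chi_{a,i}=0$.

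### C.2 The Amplifier and the Recorder

For $|a|=\ell$, let $W_a$ consist of pairs $(y,c)\in\mathbb R\times\mathbb R^{S_a\times\Sigma^2}$, with the Euclidean norm

$$\|(y,c)\|^2=4\Big(y-\sum_{i,\beta}c_{i\beta}\Big)^2+4s_{\ell+1}\sum_i\Big(\sum_\beta c_{i\beta}\Big)^2+\|c\|_2^2 .$$

We regard $c$ as a matrix with one row per agent. Note that

$$\|c\|_1\le\sqrt n\,\|(y,c)\|,\qquad |y|\le2\sqrt n\,\|(y,c)\|,\qquad \|(0,c)\|\le3\sqrt n\,\|c\|_1.\tag{13}$$

Let $W=\bigoplus_aW_a$. For a vector $v$ indexed by labels, define the linear *amplifier* by

$$(A_{i,o}v)_a=2v_a\Big(1,\ \frac M{s_{|a|}}\chi_{a,i}(o)\,e_{i,\mathrm{tag}(o)}\Big)\in W_a,$$

where $e_{i,\beta}$ is a coordinate vector. The pair in parentheses has squared norm at most $9s_{\ell+1}(2M/s_\ell)^2$. By (12), $\|A_{i,o}\|\le17K$.

Averaging this pair over $i$ and $o$ gives $(1,\bar c)$, where $\bar c\ge0$ and every row sums to $1/s_\ell$. Its squared norm is at most $(4s_{\ell+1}+1)/s_\ell\le1/20$. Hence the mean amplifier satisfies $\|\bar A\|\le1/2$.

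**Lemma 4.** *For each label $a$, there is a $1$-Lipschitz function $f_a:W_a\to\mathbb R$ with $f_a(y,0)=y$. If $|a|<b$, there is also a $40n^3$-Lipschitz map $R_a$ from $W_a$ to vectors indexed by the children of $a$, such that:*

*(a) the entries of $R_a(y,c)$ sum to $y-f_a(y,c)$;*

*(b) at most $n$ entries are nonzero, and each of these belongs to a child whose pairs lie in the support of $c$.*

*Proof.* Put $s=s_{|a|+1}$. Call $(y,c)$ *narrow* if fewer than $s$ rows of $c$ are nonzero. A difference $(y,c)$ of two narrow points has fewer than $2s$ nonzero rows, so

$$|y|\le\Big|y-\sum_{i,\beta} c_{i\beta}\Big|+\sqrt{2s}\,\Big(\sum_i\Big(\sum_\beta c_{i\beta}\Big)^2\Big)^{1/2}\le\sqrt{\tfrac14+\tfrac12}\,\|(y,c)\|.$$

Let $f_a$ be a $1$-Lipschitz extension of the coordinate $y$ from the narrow points. The remainder $r=y-f_a$ vanishes at narrow points, and it is $3\sqrt n$-Lipschitz by (13).

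Let $\vartheta(c)$ be the $s$-th largest of the row maxima $\max_\beta|c_{i\beta}|$. Deleting all but the $s-1$ rows with the largest maxima produces a narrow point. This changes $c$ by at most $n\vartheta(c)$ in $\ell_1$. By (13),

$$|r(y,c)|\le9n^2\vartheta(c).\tag{14}$$

Order the children of $a$. For $0<\xi<\vartheta(c)$, let $a(\xi,c)$ be the first child all of whose pairs satisfy $|c_{i\beta}|>\xi$. Put

$$\Psi(c)=\int_0^{\vartheta(c)}e_{a(\xi,c)}\,d\xi,\qquad R_a=r\,\Psi/\vartheta,$$

with $R_a=0$ when $\vartheta=0$. The entries of $\Psi$ are nonnegative and sum to $\vartheta$. Together with (14), this proves (a). There are at most $n$ distinct nonempty level sets $\{(i,\beta):|c_{i\beta}|>\xi\}$, which proves (b).

The integrand, extended by zero beyond $\vartheta(c)$, depends only on the level set. The level sets of $c$ and $c'$ differ for a set of $\xi$ of measure at most $\|c-c'\|_1$. Thus $\|\Psi-\Psi'\|_1\le2\|c-c'\|_1$, where primes denote values at a second point.

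If $\vartheta,\vartheta'>0$, then $\|\Psi/\vartheta-\Psi'/\vartheta'\|_1\le2\|\Psi-\Psi'\|_1/\vartheta'$. Using (14),

$$\|R_a-R_a'\|_1\le|r-r'|+36n^2\|c-c'\|_1.$$

If $\vartheta$ or $\vartheta'$ vanishes, the left side equals $|r-r'|$. The Lipschitz bound now follows from (13). ∎

Put $\omega=1/(40n^3)$. Define the *recorder* on $W$ by

$$\mathcal R(w)_a=f_a(w_a)+\omega\,R_{a^-}(w_{a^-})_a,$$

where $a^-$ is the parent of $a$. The second term is absent at the root. This map is $2$-Lipschitz, and $\mathcal R(0)=0$.

### C.3 One Module

Let $q=MQb\tau$ and $k=\lceil C_0\Lambda\rceil$. For a large universal constant $C_0$,

$$2^{k-3}\ge\omega^{-b}\sqrt{nB},\qquad\text{where }B:=2(2knq)^b.\tag{15}$$

Indeed, the logarithm of the right side is $O(\Lambda+b\log k)$.

Let $E=(\mathbb R\oplus W)^{2k}$, with points $z=((x_j,w_j))_{j=1}^{2k}$, and put $\gamma=1-1/(4k)$. Let $w_0\in W$ equal $(1/4,0)$ at the root label and zero elsewhere, so that $\|w_0\|=1/2$. Define $F_i(z,o)=\mathcal T_i(z,o)-z$, where

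$$\mathcal T_i(z,o)_1=(1,w_0),\qquad \mathcal T_i(z,o)_{j+1}=\gamma\big(x_j,\ A_{i,o}\mathcal R(w_j)\big).$$

Each $F_i(\cdot,o)$ is $35K$-Lipschitz. Since $\bar A\mathcal R$ is $1$-Lipschitz, the mean $\bar{\mathcal T}$ is a $\gamma$-contraction. Its fixed point $z^\star$ satisfies

$$x_j^\star=\gamma^{j-1}\ge\tfrac12,\qquad\|w_j^\star\|\le x_j^\star/2,\qquad\|z^\star\|^2\le5k/2.\tag{16}$$

We next describe the vectors an algorithm can reach. Fix sets $O_1,\dots,O_M$ of available states, each a union of at most $b$ cliques. Let

$$I_a=\{(i,\mathrm{tag}(o)):\ i\in S_a,\ o\in O_i,\ o\text{ is fresh for }(a,i)\}.$$

Call the root *genuine*. Call a child of a genuine label $a$ genuine if all its pairs lie in $I_a$.

If $a$ is genuine and $|a|=b$, then $I_a=\emptyset$. To see this, fix $i\in S_a$. Its $b$ tags come from states in $O_i$, each fresh for the preceding tags. These states lie in different cliques, so every clique is represented. No state of $O_i$ is then fresh.

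Define the linear functional

$$\lambda(w)=\sum_a\omega^{-|a|}y_a,\qquad\text{where }w_a=(y_a,c_a).$$

Let $\mathcal B$ be a set of genuine labels containing the root. Let $V(\mathcal B)\subset E$ be the subspace of points such that, for every $j$:

- $w_j$ is supported on $\mathcal B$;
- its matrix at each label $a$ is supported on $I_a$;
- $\lambda(w_j)=2^{j-3}x_j$.

**Lemma 5.**

*(a) If $z\in V(\mathcal B)$ and $o\in O_i$, then $F_i(z,o)\in V(\mathcal B')$, where $\mathcal B'$ adds at most $2kn$ genuine children to each label of $\mathcal B$. Starting from the root alone, $q$ evaluations therefore leave at most $B$ labels.*

*(b) If $|\mathcal B|\le B$, then $\mathrm{dist}(z^\star,V(\mathcal B))\ge\|z^\star\|/10$.*

*Proof.* (a) Add the children in the supports of the vectors $R_a((w_j)_a)$. By Lemma 4(b), they are genuine, and there are at most $2kn$ per label. The amplifier writes a matrix entry only for a fresh state, so that entry lies in $I_a$.

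At labels of $\mathcal B$ of depth $b$, we have $c_a=0$, and hence $f_a=y_a$. Together with Lemma 4(a), this gives

$$\lambda(A_{i,o}\mathcal R(w_j))=2\sum_a\omega^{-|a|}\mathcal R(w_j)_a=2\lambda(w_j).$$

Also $\lambda(w_0)=1/4$. Thus $\mathcal T_i(z,o)\in V(\mathcal B')$, and so $F_i(z,o)\in V(\mathcal B')$.

(b) Let $z\in V(\mathcal B)$ and $j>k$. By (13),

$$2^{k-2}|x_j|\le|\lambda(w_j)|\le2\omega^{-b}\sqrt{nB}\,\|w_j\|.$$

So $\|w_j\|\ge|x_j|$ by (15). By (16),

$$|x_j-x_j^\star|+\|w_j-w_j^\star\|\ge x_j^\star-\|w_j^\star\|\ge1/4.$$

Summing over $j>k$ gives $\|z-z^\star\|^2\ge k/32\ge\|z^\star\|^2/80$. ∎

From now on, replace $F_i(z,o)$ by $F_i(\|z^\star\|z,o)/\|z^\star\|$. The Lipschitz constant, the contraction factor, and Lemma 5 are unchanged. After this rescaling, $\|z^\star\|=1$ and $\|F_i(0,o)\|\le1$.

### C.4 Chaining the Modules

For Theorem 2, divide time into $J_0=\lceil N/\tau\rceil$ windows of length at most $\tau$. For Theorem 1(i), use a single window of length $b\tau$, and put $J_0=1$.

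In either case, a window contains at most $q$ evaluations, and the states available to an agent during it form at most $b$ cliques. In the first case, these are the $b-1$ states stored at its start and the window's own trajectory. In the second, they are $b$ runs of $\tau$ consecutive states.

Fix $\rho\in[1/2,1)$. Choose $J>J_0$ and scales with $\sigma_r^2\propto\rho^r$ and $\sum_{r=1}^J\sigma_r^2=\sigma^2$. Take $J$ so large that

$$\sum_{r>J_0}\sigma_r^2\ge\Delta^2:=\tfrac12\sigma^2\rho^{J_0}.$$

Write $\theta=(\sigma_rz_r)_{r=1}^J\in E^J$, and let $\hat z$ be the projection of $z$ onto the unit ball. Define the gate

$$\psi(z)=\min\{1,(2-20\|z-z^\star\|)_+\},$$

and the operators

$$G_i(\theta,o)_r=\sigma_r\big[\psi(z_{r-1})F_i(\hat z_r,o)+\hat z_r-z_r\big],\qquad\psi(z_0):=1.\tag{17}$$

Their mean vanishes at $\theta^\star=(\sigma_rz^\star)_r$, which has norm $\sigma$.

**Lemma 6.** *The operators (17) are $L_1$-Lipschitz with $L_1=CK$. They satisfy $\|G_i(0,o)\|\le\sigma$ and $\|\theta+\bar G(\theta)\|\le3\sigma$. Assumption 2 holds with $\mu_1=c(1-\rho)/k$.*

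*Proof.* The gate is $20$-Lipschitz, $\|F_i(\hat z,o)\|\le36K$, and $\sigma_r\le\sigma_{r-1}$. These facts give the Lipschitz bound. At $\theta=0$, only the first block of (17) is nonzero, and its norm is at most $\sigma_1$. Block $r$ of $\theta+\bar G(\theta)$ is $\sigma_r$ times a convex combination of $\hat z_r$ and $\bar{\mathcal T}(\hat z_r)$, both of norm at most $3$.

For monotonicity, the contraction property gives

$$2\langle\bar F(\hat z),\hat z-z^\star\rangle+\|\bar F(\hat z)\|^2\le-\|\hat z-z^\star\|^2/(4k).$$

We also have $\langle z-\hat z,\hat z-z^\star\rangle\ge0$ and $2\langle\bar F(\hat z),z-\hat z\rangle\le\|\bar F(\hat z)\|^2+\|z-\hat z\|^2$. Hence

$$\langle\bar G(\theta),\theta-\theta^\star\rangle\le-\tfrac12\sum_r\sigma_r^2D_r,\qquad D_r:=\frac{\psi(z_{r-1})}{4k}\|\hat z_r-z^\star\|^2+\|z_r-\hat z_r\|^2.$$

Let $r_0$ be the first index with $\|z_{r_0}-z^\star\|>1/20$, or $J$ if there is none. For $r\le r_0$, the gate equals one, so $\|z_r-z^\star\|^2\le8kD_r$. For $r>r_0$, we have $\|z_r-z^\star\|^2\le2D_r+8$. If $r_0<J$, then

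$$\sum_{r>r_0}8\sigma_r^2\le\frac{8\sigma_{r_0}^2}{1-\rho}\le\frac{3200}{1-\rho}\cdot8k\,\sigma_{r_0}^2D_{r_0}.$$

Therefore $\|\theta-\theta^\star\|^2\le\frac{Ck}{1-\rho}\sum_r\sigma_r^2D_r$, as required. ∎

During window $r$, define the *current subspace* as

$$V=E^{r-1}\oplus V(\mathcal B)\oplus\{0\}.$$

Here $\mathcal B$ contains only the root at the start of the window, and grows as in Lemma 5(a).

At a point of $V$, Lemma 5(b) closes the gate to module $r+1$. All later gates are closed because $\psi(0)=0$. This gives three properties.

- The current subspace only grows, and an evaluation at one of its points returns a vector in the next current subspace.
- Every current subspace is at distance at least $\Delta$ from $\theta^\star$.
- The possible current subspaces, together with $\{0\}$, form a finite family $\mathcal V$.

### C.5 Proofs of Theorem 2 and Theorem 1(i)

**The embedded instance.** Identify $E^J$ isometrically with $\mathbb R^p$. Apply Lemma 2 to $\mathcal V$ with

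$$\nu\le\min\{1,\ \Delta/10,\ \mu_1\Delta/(4+4L_1)\}.$$

For an isometry $U:\mathbb R^p\to\mathbb R^d$, define

$$G_i^U(\theta,o)=U\big(x+G_i(x,o)\big)-\theta,\qquad x=\Pi(U^\top\tilde\theta),$$

where $\tilde\theta$ is the projection of $\theta$ onto the ball of radius $9\sigma$. These operators are $L_2$-Lipschitz with $L_2=3+2L_1$, and $\|G_i^U(0,o)\|\le\sigma$. Thus Assumption 1 holds with constant $L_2$. Their mean vanishes at $U\theta^\star$.

To check Assumption 2, let $e=\theta-U\theta^\star$. If $\|\theta\|\ge9\sigma$, Lemma 6 gives

$$\langle\bar G^U(\theta),e\rangle\le-\|e\|^2+4\sigma\|e\|\le-\tfrac12\|e\|^2.$$

Otherwise, put $y=U^\top\theta$. Then

$$\langle\bar G^U(\theta),e\rangle\le-\mu_1\|y-\theta^\star\|^2-\|\theta-Uy\|^2+(1+L_1)\|x-y\|\,\|y-\theta^\star\|.$$

By Lemma 2, either $x=y$, or $\|y-\theta^\star\|\ge\Delta/2$ and $\|x-y\|\le\nu$. In both cases, the right side is at most $-\mu_1\|e\|^2/2$.

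Choose $1-\rho=C_1Kk/\kappa$, with $C_1$ large enough that $2L_2/\mu_1\le\kappa$. Condition (5) ensures that $\rho\ge1/2$. After multiplication by $L/L_2$, the operators satisfy Assumptions 1 and 2 with the prescribed $L,\mu,\sigma$. This known factor plays no further role.

**Queries stay near the current subspace.** Draw $U$ uniformly among isometries, and fix the sample paths and the algorithm's random choices. Treat the output as a final query. There are at most $q_0=MQN+1$ queries.

Consider an observer who starts with $V=\{0\}$. At each query $\theta$, the observer is first shown $U^\top\tilde\theta$. The current subspace is then updated as in Section C.4, and the observer is shown $U|_V$.

Let $\mathcal H$ be the span of $UV$ and all projected queries so far, and put

$$\Phi=\|P_{\mathcal H}UP_{V^\perp}\|_F^2,\qquad\Phi_0=\min\{1/2,\ \nu_0^2/(81\sigma^2)\}.$$

Stop as soon as $\Phi>\Phi_0$. Until then, each submitted query satisfies $\mathrm{dist}(U^\top\tilde\theta,V)\le\nu_0$. Lemma 2(c) gives $x\in V$, so the answer is determined by what the observer is shown.

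Given the observer's information, the law of $U$ is invariant under all orthogonal maps of $\mathbb R^d$ that fix $\mathcal H$ pointwise. This holds initially. Revealing $U^\top h$ for a known $h$ preserves invariance under the stabilizer of $h$. Revealing $Uv$ for a known $v$ preserves invariance under the stabilizer of $Uv$. We now bound the effect of each operation on $\Phi$.

*A query* adds at most one unit vector $h\perp\mathcal H$, and increases $\Phi$ by at most $\|U^\top h\|^2$. By invariance, this has conditional mean at most $p/(d-p-q_0)$.

*Enlarging $V$* by a unit vector $v\perp V$ does not increase $\Phi$. Let $\beta=\|P_{\mathcal H}Uv\|^2\le\Phi\le1/2$. The new direction of $\mathcal H$ is $h=(Uv-P_{\mathcal H}Uv)/\sqrt{1-\beta}$. For $v'$ orthogonal to $V$ and $v$,

$$\langle h,Uv'\rangle^2=\frac{\langle P_{\mathcal H}Uv,P_{\mathcal H}Uv'\rangle^2}{1-\beta}\le\frac\beta{1-\beta}\|P_{\mathcal H}Uv'\|^2.$$

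The new value of $\Phi$ is therefore at most $(\Phi-\beta)/(1-\beta)\le\Phi$.

By Markov's inequality, the probability of stopping is at most $q_0p/(\Phi_0(d-p-q_0))$. This is below $1/10$ when $d$ is large.

**The error.** If the process does not stop, then

$$\|\theta_{\rm out}-U\theta^\star\|\ge\|U^\top\tilde\theta_{\rm out}-\theta^\star\|\ge\Delta-\nu_0\ge0.9\Delta.$$

Average over the sample paths, the algorithm's choices, and $U$. Some fixed $U$ then has mean-square error at least $\Delta^2/2=\sigma^2\rho^{J_0}/4$.

For $J_0=1$, this is at least $\sigma^2/8$, which proves Theorem 1(i). For $J_0=\lceil N/\tau\rceil$, the bounds $\rho\ge1/2$ and $\rho\ge e^{-2(1-\rho)}$ give

$$\frac{\sigma^2}4\rho^{J_0}\ge\frac{\sigma^2}8\exp\left(-\frac{2C_1Kk}{\kappa}\cdot\frac N\tau\right).$$

Since $K=M^{\alpha_b}$ and $k=O(\Lambda)$, this proves Theorem 2. ∎

**Remark.** Theorem 1(i) also holds for strongly monotone $\bar G$, with $1/200$ in place of $1/8$. Apply the same embedding directly to one module, scaled by $\sigma$, with $\Delta=\sigma/10$ and $\nu\le\min\{1/(8k),\Delta/10\}$. Then $I+\bar G^U$ is a contraction with factor $\gamma(1+\nu)\le1-1/(8k)$, and the rest of the proof is unchanged.
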